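# Matrix pencils and existence conditions for exactly unbiased identification of scalar linear systems in Gaussian measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a single-input, single-output linear system of known order $n$, initially at rest and driven by a known input whose first sample is nonzero. The output is measured at $N$ instants in Gaussian noise with known positive-definite covariance. We show that the coefficients of the transfer function have an estimator that is exactly unbiased on some neighborhood of a given system if and only if a Hankel matrix pencil contains a positive-definite matrix. Equivalently, the poles are real and simple and $N\ge 2n+s$, where $s$ counts the sign changes of the residues. For $n\ge2$, the individual poles require exactly one more sample, and with that sample every continuous function of the poles has an unbiased estimator. If the system is also stable, the input bounded and persistently exciting, and the noise uniformly conditioned, then an exactly unbiased estimator attains the Cramér–Rao normal law asymptotically, although its variance is necessarily infinite. Unbiased estimation of the coefficients is impossible if the noise level is unknown, or if $n\geq2$ and the input is also measured in noise.

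**Keywords** Matrix pencil · System identification · Unbiased estimation · Existence theory

## 1 Introduction

Let $A(z)=z^n+a_{n-1}z^{n-1}+\dots+a_0$ and $B(z)=b_{n-1}z^{n-1}+\dots+b_0$ be coprime real polynomials, let $\theta=(a,b)\in\mathbb R^{2n}$, and write

$$G(z)=\frac{B(z)}{A(z)}=\sum_{k\ge0}h_kz^{-k-1}. \tag{1}$$

The system (1) starts at rest and is driven by a known input with $u_0\ne0$. The measurements are

$$y_t=\sum_{k=0}^{t-1}h_ku_{t-1-k}+v_t,\qquad t=1,\dots,N, \tag{2}$$

where $v\sim\mathcal N(0,\Sigma)$ and $\Sigma>0$ is known. Given a set $\mathcal V$ of candidate systems, we ask whether there is an integrable estimator $g$ such that

$$\mathbb E_\theta\, g(y)=\theta\quad\text{for all }\theta\in\mathcal V. \tag{3}$$

For an impulse input, (2) is Prony's problem of fitting a sum of exponentials to noisy samples.

Least squares is biased for this model because the noise enters the regressors. A long line of work removes the asymptotic bias by minimizing the equation error under a quadratic constraint [8, 12, 16]. This application led Palanthandalam-Madapusi, Van Pelt and Bernstein [11] to determine, by means of a symmetric matrix pencil, when a least squares problem with a sign-indefinite quadratic constraint has a solution. The underlying statistical question is whether any procedure removes the bias for a finite record. We show that this question is also decided by a symmetric pencil.

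The closest results come from statistics and econometrics. The reciprocal of a normal mean of known sign has an unbiased estimator [17]. Andrews and Armstrong [1] use this fact to construct unbiased instrumental variable estimators for one endogenous regressor with known first-stage sign. Their construction covers (3) when $n=1$. In the negative direction, unidentified parameter values and related singularities are known to obstruct unbiased estimation [5, 10]. These arguments do not settle (3) when $\mathcal V$ is a small neighborhood of an identifiable system and only integrability is required.

Let $s(\theta)$ be the number of sign changes in the residues of $G$, taken in the order of the poles, if all poles are real and simple. Otherwise let $s(\theta)=\infty$. We prove the following results for the model (2).

1. Problem (3) is solvable on some neighborhood of $\theta^0$ if and only if $N\ge 2n+s(\theta^0)$ (Theorem 5.5). In particular, neither the frequency nor the damping of an oscillatory mode can be estimated without bias, however long the record and however small the neighborhood (Theorem 5.2).
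2. For $n\ge2$ and $s(\theta^0)<\infty$, an individual pole has an unbiased estimator near $\theta^0$ if and only if $N\ge2n+s(\theta^0)+1$. From that length on, every continuous function of the poles has one (Section 6).
3. Under stability and the excitation and noise assumptions of Theorem 7.1, exact unbiasedness is compatible with the Cramér–Rao limit law. The variance, however, is always infinite (Proposition 7.2).

Section 7 also treats unknown noise levels and noisy inputs. Table 1 gives examples.

**Table 1** Least record length for unbiased estimation near $G$

| Example | $G(z)$ | $s$ | Coefficients | Each pole |
|---|---|---|---|---|
| 1 | $1/(z-0.5)$ | 0 | 2 | 2 |
| 2 | $1/(z-0.2)+1/(z-0.7)$ | 0 | 4 | 5 |
| 3 | $1/[(z-0.2)(z-0.7)]$ | 1 | 5 | 6 |
| 4 | $1/A(z)$, with $n\ge2$ distinct real poles | $n-1$ | $3n-1$ | $3n$ |
| 5 | $1/(z-0.5)^2$ | $\infty$ | None | – |
| 6 | $1/(z^2-z+0.5)$ | $\infty$ | None | None |

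The existence proofs integrate exponentials of quadratic forms where least squares would minimize the forms. They build on the Laplace representation behind [1, 17] and on the imaginary-noise device of [14]. The nonexistence proofs continue the mean of an estimator analytically, in the tradition of Linnik [9]. Their main ingredient is a family of complex systems whose impulse responses all have the same real part over the record. Only standard results, including Stiemke's alternative, are used without proof.

**Notation** $M>0$ means that $M$ is positive definite, and $\operatorname{conv}E$ is the convex hull of $E$. Polynomials are identified with their coefficient vectors, and $\bar P$ is obtained from $P$ by conjugating the coefficients. For a sequence $h$, we write $\langle P,h\rangle=\sum_kP_kh_k$. The matrix $\mathcal L(x)$ is lower triangular and Toeplitz with first column $x$.

## 2 Identification problem

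Let $\Theta\subset\mathbb R^{2n}$ be the open set on which $A$ and $B$ are coprime, and write $h(\theta)=(h_0,\dots,h_{N-1})$. This is a polynomial map, so it is also defined on $\mathbb C^{2n}$. The noise-free output is

$$m=\mathcal L(u)h=\mathcal L(h)u.$$

Since $u_0\neq0$, observing $y$ is equivalent to observing

$$\hat h=\mathcal L(u)^{-1}y\sim\mathcal N(h(\theta),\Lambda),\qquad \Lambda=\mathcal L(u)^{-1}\Sigma\,\mathcal L(u)^{-\mathrm T}>0. \tag{4}$$

A function $f$ is *estimable on* $\mathcal V\subseteq\Theta$ if some measurable $g$ satisfies $\mathbb E_\theta|g(\hat h)|<\infty$ and $\mathbb E_\theta g(\hat h)=f(\theta)$ for all $\theta\in\mathcal V$. It is *estimable near* $\theta^0$ if it is estimable on some neighborhood of $\theta^0$. Vector-valued functions are treated entrywise. Randomized estimators give nothing more, since the randomization can be averaged out.

The number $\langle P,h\rangle$ is the coefficient of $z^{-1}$ in the expansion of $PG$ at infinity. Hence

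$$\langle P,h\rangle=0\quad\text{whenever }A\text{ divides }P. \tag{5}$$

If the poles $x_j$ are simple, with residues $c_j\ne0$, then

$$h_k=\sum_{j=1}^n c_jx_j^k,\qquad \langle P,h\rangle=\sum_{j=1}^nc_jP(x_j). \tag{6}$$

Real poles are numbered in increasing order.

## 3 Matrix pencil and generalized eigenvalues

Define the Hankel matrices $H_l=[h_{i+j+l}]_{i,j=0}^{n-1}$. The poles of $G$ are the generalized eigenvalues of $(H_1,H_0)$, a fact that underlies the matrix pencil method [6]. For a nonzero real polynomial $q$, define

$$H(q)=\sum_lq_lH_l,\qquad \mathcal P_q=\{\theta\in\Theta: H(q)>0\}.$$

The set $\mathcal P_q$ is open. The polynomial $q$ plays the role of a definitizing polynomial in the sense of [7].

**Proposition 3.1** *A system $\theta\in\Theta$ belongs to $\mathcal P_q$ if and only if its poles are real and simple and $c_jq(x_j)>0$ for all $j$. Consequently,*

$$s(\theta)=\min\{\deg q: H(q)>0\}, \tag{7}$$

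*where the minimum of the empty set is $\infty$.*

*Proof* For a complex polynomial $\phi$ of degree less than $n$,

$$\phi^*H(q)\phi=\langle q\phi\bar\phi,h\rangle. \tag{8}$$

If $x$ is a nonreal or multiple pole, take $\phi=A/(z-x)$. Then $A$ divides $\phi\bar\phi$, so (8) vanishes and $H(q)$ is not positive definite.

If the poles are real and simple, then (8) equals $\sum_jc_jq(x_j)|\phi(x_j)|^2$, and the values $\phi(x_j)$ can be chosen arbitrarily. This proves the first statement. The least degree of a polynomial with prescribed nonzero signs at $x_1<\dots<x_n$ is the number of sign changes, which gives (7). □

## 4 Properties of Gaussian expectations

In this section, $Z\sim\mathcal N(\eta,\Lambda)$, where $\Lambda>0$ is known and the dimension is arbitrary. The first lemma produces estimators, and the second restricts them.

**Lemma 4.1** *Let $p$ be a real polynomial in $\eta$. Let $k(\xi)$ and $P_\xi$ be a measurable real function and a measurable real vector on a $\sigma$-finite measure space. Suppose that $\int|k(\xi)|e^{-P_\xi^{\mathrm T}\eta}d\xi<\infty$ for all $\eta$ in a nonempty set $E$. Then there exists $g$ such that, for all $\eta\in E$,*

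$$\mathbb E_\eta g(Z)=p(\eta)\int k(\xi)e^{-P_\xi^{\mathrm T}\eta}d\xi,\qquad 
\mathbb E_\eta |g(Z)|\le C_p(\eta)\int|k(\xi)|e^{-P_\xi^{\mathrm T}\eta}d\xi. \tag{9}$$

*Here $C_p(\eta)=\mathbb E|p(\eta+V_1+iV_2)|$, where $V_1,V_2\sim\mathcal N(0,\Lambda)$ are independent.*

*Proof* Define the real polynomial $p^\flat(z)=\mathbb E\,p(z+iV_2)$. The law of $V_1+iV_2$ is invariant under multiplication by complex numbers of modulus one. Therefore $\mathbb E_\eta p^\flat(Z)=p(\eta)$ and $\mathbb E_\eta|p^\flat(Z)|\le C_p(\eta)$.

Let $\varphi$ be the density of $\mathcal N(0,\Lambda)$. Completing the square gives

$$e^{-P^{\mathrm T}z-P^{\mathrm T}\Lambda P/2}\varphi(z-\eta)=e^{-P^{\mathrm T}\eta}\varphi(z+\Lambda P-\eta).$$

By Fubini's theorem,

$$g(z)=\int k(\xi)\,p^\flat(z+\Lambda P_\xi)\,e^{-P_\xi^{\mathrm T}z-P_\xi^{\mathrm T}\Lambda P_\xi/2}\,d\xi \tag{10}$$

converges absolutely for almost every $z$ and satisfies (9). □

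**Lemma 4.2** *Suppose that $\mathbb E_\eta|g(Z)|<\infty$ for all $\eta\in E$. Then*

$$F(\eta)=\int g(z)\varphi(z-\eta)\,dz \tag{11}$$

*is holomorphic on the set of complex $\eta$ with $\operatorname{Re}\eta\in\operatorname{int}\operatorname{conv}E$.*

*Proof* Up to the entire factor $e^{-\eta^{\mathrm T}\Lambda^{-1}\eta/2}$, the function $F$ is the Laplace transform $\int g(z)\varphi(z)e^{\eta^{\mathrm T}\Lambda^{-1}z}dz$. Each interior point of $\operatorname{conv}E$ has a neighborhood inside the convex hull of finitely many points of $E$. For $\operatorname{Re}\eta$ in this neighborhood, the integrand is dominated by the sum of its absolute values at those points. The integral is therefore holomorphic. □

**Lemma 4.3** *Suppose that $s=s(\theta^0)<\infty$ and $N\le2n+s$. Then $h(\theta^0)\in\operatorname{int}\operatorname{conv}h(\mathcal V)$ for every neighborhood $\mathcal V$ of $\theta^0$.*

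*Proof* Otherwise, a supporting hyperplane gives a nonzero real polynomial $P$ with $\deg P<N$ such that $\sum_jc_jP(x_j)$ has a local minimum at $\theta^0$. Varying $c_j$ shows that $P(x_j)=0$. Varying $x_j$ then shows that $c_jP\ge0$ near $x_j$.

Thus each $x_j$ is a zero of multiplicity at least two, and $P$ has a further zero in $(x_j,x_{j+1})$ whenever $c_jc_{j+1}<0$. It follows that $\deg P\ge2n+s\geq N$, a contradiction. □

## 5 Existence of unbiased estimators

We begin with sufficiency. One estimator serves the whole class $\mathcal P_q$.

**Theorem 5.1** *If $N\ge2n+\deg q$, then $\theta$ is estimable on $\mathcal P_q$.*

*Proof* Put $M=H(q)$. By (5), $\langle qz^iA,h\rangle=0$ for $0\le i<n$. In matrix form,

$$Ma=-r,\qquad r_i=\langle qz^{n+i},h\rangle. \tag{12}$$

Only $h_0,\dots,h_{2n+\deg q-1}$ occur in (12). Also, $B$ is the polynomial part of $AG$. Hence each entry of $\theta$ has the form $p(h)/\det M$ for a polynomial $p$.

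On $\mathcal P_q$, (8) gives

$$\frac1{\det M}=\pi^{-n}\int_{\mathbb C^n}e^{-\phi^*M\phi}d\phi=\pi^{-n}\int_{\mathbb C^n}e^{-\langle q\phi\bar\phi,h\rangle}d\phi .$$

The result follows from Lemma 4.1. □

We turn to necessity, beginning with oscillatory modes.

**Theorem 5.2** *Suppose that $\theta^0$ has a simple nonreal pole. Consider the systems obtained by varying this pole $x$ and its residue $c$ in small open discs, together with their conjugates, while the rest of the partial fraction expansion is fixed. For every $N$, a function $f(x)$ that is estimable on this family is constant.*

*Proof* On this family, $h_k=\tilde h_k+cx^k+\bar c\bar x^k$, where $\tilde h$ is fixed. Let $E$ be the set of these vectors.

Every point of $E$ is interior to $\operatorname{conv}E$. Otherwise, $\operatorname{Re}(cP(x))$ would have a local minimum for some nonzero polynomial $P$. This contradicts the open mapping theorem, since $(c,x)\mapsto cP(x)$ is holomorphic and nonconstant.

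Let $g$ estimate $f$, and let $F$ be given by (11). Define

$$\Psi(c,c',x,x')=F\big((\tilde h_k+cx^k+c'x'^k)_{k<N}\big)$$

on the open set where the argument has real part in $\operatorname{int}\operatorname{conv}E$. By Lemma 4.2, $\Psi$ is holomorphic. Since $\Psi(c,\bar c,x,\bar x)=f(x)$, the derivatives $\Psi_c$ and $\Psi_{c'}$ vanish at all points $(c,\bar c,x,\bar x)$ of the family. These points form an open subset of a real form of $\mathbb C^4$. The two derivatives therefore vanish on the connected component containing them.

This component contains the segment

$$\big((1+\tau)c,\ (1-\tau)\bar c,\ x,\ \bar x\big),\qquad -1\le\tau\le1,$$

because the real part of the argument of $F$ is constant along it. Hence $\Psi_x$ and $\Psi_{x'}$ are constant on the segment. At $\tau=1$ we have $c'=0$, so $\Psi_{x'}=0$. At $\tau=-1$ we similarly have $\Psi_x=0$. Both derivatives thus vanish at $\tau=0$, and so $df=0$ throughout the disc. □

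Real poles require a different deformation, which moves all of them off the real axis.

**Lemma 5.3** *Suppose that $n\geq 2$, $s=s(\theta^0)<\infty$, and $N\le2n+s$. Let $A,x_j,c_j$ refer to $\theta^0$. There exist $\omega_1,\dots,\omega_n>0$ for which the following statements hold.*

*Let $\mathcal K$ be the convex set of monic real polynomials $P$ of degree $2n$ that are positive on $\mathbb R$ and satisfy $P(x_j)=\lambda\omega_j$ for all $j$ and some $\lambda>0$. For $P\in\mathcal K$, write $P=A_P\bar A_P$, where $A_P$ is monic with all roots in the open lower half-plane. Then there is a continuous map $P\mapsto\theta_P=(A_P,B_P)\in\mathbb C^{2n}$ such that:*

*(i) $\operatorname{Re}h(\theta_P)=h(\theta^0)$ for all $P\in\mathcal K$.*

*(ii) There is a ray $P_\lambda\in\mathcal K$, $\lambda>0$, along which $\theta_{P_\lambda}\to\theta^0$ as $\lambda\to0$.*

*(iii) As $\lambda\to\infty$, the sum of the roots of $A_{P_\lambda}$ is unbounded. If $N<2n+s$, then $h(\theta_{P_\lambda})$ remains bounded.*

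*Proof* We choose $\omega_j>0$ such that

$$\sum_jc_j\omega_jx_j^l=0,\qquad 0\le l<s. \tag{13}$$

For $s=0$ there is no condition. For $s\geq 1$ we use Stiemke's alternative [15]: a real matrix $C$ has a null vector with positive entries unless there exists $r$ such that $C^{\mathrm T}r$ is nonnegative and nonzero. Here such an $r$ would be a nonzero polynomial of degree less than $s$ with $c_jr(x_j)\ge0$ for all $j$. Select $s+1$ poles whose residues alternate in sign. The divided difference of $r$ at these poles is zero, and its terms all have the same weak sign. Hence $r$ has $s+1$ zeros, which is impossible. This proves (13).

Define $S(z)=\sum_jc_j\omega_j/(z-x_j)$. By (13), $S(z)=O(z^{-s-1})$ at infinity. For $P\in\mathcal K$, the real rational function $G-\lambda S/P$ is strictly proper, and its residue at each $x_j$ is zero. It can therefore be written with denominator $P$. Since $A_P$ and $\bar A_P$ are coprime, there is a unique $B_P$ of degree less than $n$ such that

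$$G-\frac{\lambda S}{P}=\frac12\left(\frac{B_P}{A_P}+\frac{\bar B_P}{\bar A_P}\right). \tag{14}$$

Both $A_P$ and $B_P$ depend continuously on $P$. Since $S/P=O(z^{-2n-s-1})$, comparing the first $2n+s$ coefficients at infinity proves (i).

To construct the ray, let $L_j$ be the Lagrange polynomials of the nodes $x_j$, and set

$$R=\sum_j\omega_jL_j^2+\varepsilon A.$$

For small $\varepsilon$, this polynomial has degree $2n-2$, is positive on $\mathbb R$, and satisfies $R(x_j)=\omega_j$. Since $A$ and $\sum_j\omega_jL_j^2$ are coprime, the roots of $R$ are simple for all but finitely many $\varepsilon$. Fix such a small $\varepsilon$, and put $P_\lambda=A^2+\lambda R\in\mathcal K$.

At a root $\zeta$ of $P_\lambda$ we have $\lambda=-A(\zeta)^2/R(\zeta)$. If $\zeta$ is simple and lies in the lower half-plane, then (14) shows that the residue of $B_{P_\lambda}/A_{P_\lambda}$ at $\zeta$ is

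$$-\frac{2\lambda S(\zeta)}{P_\lambda'(\zeta)}=\gamma(\zeta),\qquad \gamma=\frac{2AS}{2A'R-AR'}.$$

The rational function $\gamma$ does not depend on $\lambda$. Whenever $P_\lambda$ has simple roots,

$$h_k(\theta_{P_\lambda})=\sum_{A_{P_\lambda}(\zeta)=0}\gamma(\zeta)\zeta^k. \tag{15}$$

For small $\lambda>0$, the polynomial $P_\lambda$ has one pair of nonreal conjugate roots near each $x_j$. Since $\gamma(x_j)=c_j$, the poles and residues converge to those of $G$ as $\lambda\to0$. This proves (ii).

As $\lambda\to\infty$, $2n-2$ roots of $P_\lambda$ converge to the roots of $R$, and one nonreal conjugate pair tends to infinity. All roots are thus eventually simple. Exactly one root of $A_{P_\lambda}$ is unbounded, and hence so is the sum of its roots.

At the roots of $R$, the denominator of $\gamma$ equals $-AR'\ne0$. This denominator has degree exactly $3n-3$, because its leading coefficient is $2n-(2n-2)=2$ times that of $R$. The polynomial $AS$ has degree at most $n-s-1$. Consequently, $\gamma(z)=O(z^{-(2n+s-2)})$ at infinity, and (15) is bounded for $k\le2n+s-2$. This proves (iii). □

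We use Lemma 5.3 as follows. Let $g$ be integrable on a neighborhood $\mathcal V$ of $\theta^0$. By Lemma 4.3, $\theta^0$ lies in the open set

$$\{\theta\in\mathbb C^{2n}:\operatorname{Re}h(\theta)\in\operatorname{int}\operatorname{conv}h(\mathcal V)\}.$$

Let $\Omega$ be the connected component containing $\theta^0$. By Lemma 4.2, $F\circ h$ is holomorphic on $\Omega$. A polynomial identity between $F(h(\theta))$ and $\theta$ that holds for real $\theta$ near $\theta^0$ therefore holds throughout $\Omega$. Since $\mathcal K$ is connected, (i) and (ii) give

$$\theta_P\in\Omega\quad\text{for all }P\in\mathcal K. \tag{16}$$

**Theorem 5.4** *If $N<2n+s(\theta^0)$, then $a_{n-1}$ is not estimable near $\theta^0$.*

*Proof* Recall that $-a_{n-1}$ is the sum of the poles. If $s(\theta^0)=\infty$, then every neighborhood of $\theta^0$ contains a system with a simple nonreal pole. On the corresponding family in Theorem 5.2, $a_{n-1}$ equals $-2\operatorname{Re}x$ plus a constant, so it is not estimable.

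If $s(\theta^0)=0$, then $H_0$ is definite. By (12) with $q=\pm1$, the numbers $h_0,\dots,h_{2n-1}$ are local coordinates, and $-\partial a_{n-1}/\partial h_{2n-1}$ is the last diagonal entry of $H_0^{-1}$. This entry is nonzero. Since $N<2n$, we can change $a_{n-1}$ without changing the law of the data.

Finally, let $1\le s(\theta^0)<\infty$, so that $n\ge2$. If $g$ estimates $a_{n-1}$ near $\theta^0$, then (16) shows that $-F(h(\theta_{P_\lambda}))$ is the sum of the roots of $A_{P_\lambda}$. This sum is unbounded as $\lambda\to\infty$. However, $h(\theta_{P_\lambda})$ stays in a compact subset of $h(\theta^0)+i\mathbb R^N$, on which $F$ is continuous. This is a contradiction. □

Proposition 3.1 and Theorems 5.1 and 5.4 together yield the main result.

**Theorem 5.5** *For the model (2) and $\theta^0\in\Theta$, the following statements are equivalent:*

*(i) $\theta$ is estimable near $\theta^0$.*

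*(ii) The sum of the poles is estimable near $\theta^0$.*

*(iii) $N\ge2n$, and some real linear combination of $H_0,\dots,H_{N-2n}$ is positive definite at $\theta^0$.*

*(iv) The poles at $\theta^0$ are real and simple, and $N\ge2n+s(\theta^0)$.*

The criterion does not depend on the input or on $\Sigma$. The components of $\Theta$ are distinguished by the inertia of $H_0$ [2], and the next result treats them globally.

**Corollary 5.6** *Let $\mathcal V$ be the set of all $\theta\in\Theta$ for which $H_0$ has a prescribed nonsingular inertia. Then $\theta$ is estimable on $\mathcal V$ if and only if that inertia is definite and $N\ge2n$.*

*Proof* In the definite case, use Theorem 5.1 with $q=\pm1$, together with Theorem 5.4. For the indefinite case, consider the real form $\phi^{\mathrm T}H_0\phi=\sum_jc_j\phi(x_j)^2$. A conjugate pair of poles contributes one square of each sign, and a real pole contributes a square with the sign of its residue. Every indefinite inertia is therefore attained by a system with a nonreal pole, and Theorem 5.4 applies. □

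## 6 Estimation of the poles

At the shortest record length that suffices for the coefficients, the poles themselves are not estimable.

**Proposition 6.1** *Let $n\ge2$, $s(\theta^0)<\infty$, and $N\le2n+s(\theta^0)$. Then none of $x_1,\dots,x_n$ is estimable near $\theta^0$.*

*Proof* Suppose that $g$ estimates one of the poles. By (16), $F(h(\theta_P))$ is a root of $A_P$ for every $P\in\mathcal K$. In the notation of Lemma 5.3, define

$$\phi(z)=A(z)\sum_j\frac{\sqrt{\omega_j}/|A'(x_j)|}{z-x_j},\qquad \rho=-\frac A\phi .$$

Then $\phi$ is a real polynomial with $\phi(x_j)^2=\omega_j$. The rational function $\rho$ has degree $n$, interchanges the two open half-planes, and preserves the extended real line.

For $\operatorname{Im}w>0$, all roots of $A+w\phi$ therefore lie in the lower half-plane, and $P=(A+w\phi)(A+\bar w\phi)$ belongs to $\mathcal K$. Hence $X(w)=F(h(\theta_P))$ is continuous on the upper half-plane and satisfies $\rho(X(w))=w$.

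Away from the finitely many critical values of $\rho$, the function $X$ is locally an inverse branch of $\rho$. By continuity, it is holomorphic on the whole upper half-plane. Thus $X\circ\rho$ is the identity on an open subset of the lower half-plane, and hence on all of it. This makes $\rho$ injective there. But a generic $w$ has $n\ge2$ preimages in the lower half-plane, a contradiction. □

With one more sample, the equation error of a candidate denominator becomes a linear function of the observed impulse response. This enlarges the class of estimable functions drastically. Let $\mathcal O_q$ be the open set of vectors $a$ for which $A$ has $n$ distinct real roots, none of them a root of $q$.

**Theorem 6.2** *Let $N\ge2n+\deg q+1$ and $f:\mathcal O_q\to\mathbb R$. Then $f(a)$ is estimable on $\mathcal P_q$ if and only if $f$ is the difference of two finite, nonnegative, lower semicontinuous functions. In this case, $p(h)f(a)$ is estimable on $\mathcal P_q$ for every polynomial $p$ in $h_0,\dots,h_{N-1}$.*

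*Proof* Suppose that $g$ estimates $f(a)$. By Fatou's lemma, $\mathbb E_\theta g^+$ and $\mathbb E_\theta g^-$ are lower semicontinuous. Restricting them to the systems with $c_j=1/q(x_j)$ proves necessity.

For sufficiency, fix $p$ and put $M=H(q)$. For $\alpha\in\mathbb R^n$, let $A_\alpha$ be the monic polynomial of degree $n$ with lower coefficients $\alpha$. By (5),

$$\langle qA_\alpha^2,h\rangle=(\alpha-a)^{\mathrm T}M(\alpha-a). \tag{17}$$

The left side involves only $h_0,\dots,h_{N-1}$. Hence the density of $\mathcal N(a,2\tau M^{-1})$ can be written as

$$k_\tau(\alpha)=\frac{\det M}{(4\pi^2\tau)^{n/2}}\int_{\mathbb R^n}\exp\Big(-\Big\langle q\phi^2+\frac{qA_\alpha^2}{4\tau},\,h\Big\rangle\Big)d\phi. \tag{18}$$

First let $f$ be smooth with compact support. The heat equation gives, for every $\delta>0$,

$$f(a)=\int f\,k_\delta\,d\alpha-\int_0^\delta\!\!\int\operatorname{tr}(M^{-1}\nabla^2f)\,k_\tau\,d\alpha\,d\tau. \tag{19}$$

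Insert (18) into (19) and multiply by $p(h)$. Since $\det M$ and $(\det M)M^{-1}$ are polynomial in $h$, the result is a sum of $1+n^2$ expressions covered by Lemma 4.1. We obtain an unbiased estimator $g$ of $p(h)f(a)$ with

$$\mathbb E_\theta|g|\le C(\theta)\Big(\int|f|k_\delta\,d\alpha+\delta\|\nabla^2f\|_\infty\Big),$$

where $C(\theta)<\infty$ does not depend on $f$ or $\delta$. Furthermore,

$$\int|f|k_\delta\,d\alpha\le|f(a)|+\|\nabla f\|_\infty\sqrt{2\delta\operatorname{tr}M^{-1}}.$$

Given $\varepsilon>0$, choose $\delta$ so that $\sqrt\delta\|\nabla f\|_\infty+\delta\|\nabla^2f\|_\infty\le\varepsilon$. Then

$$\mathbb E_\theta|g|\le C'(\theta)\,(|f(a)|+\varepsilon)\quad\text{for all }\theta\in\mathcal P_q, \tag{20}$$

where $C'(\theta)$ does not depend on $f$ or $\varepsilon$.

Now let $f$ be finite, nonnegative and lower semicontinuous. It is an increasing limit, and hence a countable sum, of nonnegative continuous functions with compact support in $\mathcal O_q$. Each such function $\psi$ is in turn a countable sum of nonnegative smooth ones. To see this, mollify $(\psi-\varepsilon)^+$ to approximate $\psi$ uniformly from below, and repeat on the remainder.

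Thus $f=\sum_lf_l$, where each $f_l\geq0$ is smooth with compact support. Choose $g_l$ satisfying (20) for $f_l$ with $\varepsilon=2^{-l}$. Then $\sum_l\mathbb E_\theta|g_l|<\infty$ for every $\theta\in\mathcal P_q$, so $\sum_lg_l$ is unbiased for $p(h)f(a)$. Taking differences completes the proof. □

**Corollary 6.3** *If $N\ge2n+\deg q+1$, then every pole, every residue, the spectral radius, and the indicator function of asymptotic stability are estimable on $\mathcal P_q$. For $n\ge2$ and $s(\theta^0)<\infty$, a pole is estimable near $\theta^0$ if and only if $N\ge2n+s(\theta^0)+1$.*

*Proof* The poles and the spectral radius are continuous in $a$, and the indicator of an open set is lower semicontinuous. The residue $c_j=\langle L_j,h\rangle$ is linear in $h$, with coefficients continuous in $a$. Theorem 6.2 applies in each case. The last statement follows from Propositions 3.1 and 6.1. □

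Nonsmooth functions are usually not estimable [4]. Here they are, because (17) places the model on the boundary of its convex hull, where Lemma 4.2 imposes no analyticity.

## 7 Long records and other noise models

### 7.1 Long records

Let $\Phi(y)$ be the $N\times2n$ matrix with rows

$$(-y_{t-n},\dots,-y_{t-1},\ u_{t-n},\dots,u_{t-1}),$$

where samples before the start of the record are zero. Let $J=\partial m/\partial\theta$, and let $\mathcal I=J^{\mathrm T}\Sigma^{-1}J$ be the Fisher information.

**Theorem 7.1** *Fix $q$. Let the input be bounded, and let $(v_t)_{t\geq1}$ be a zero-mean Gaussian sequence whose known $N\times N$ covariance matrices have eigenvalues in a fixed compact subset of $(0,\infty)$. Then there are estimators $\hat\theta_N$, $N\ge2n+\deg q$, that are exactly unbiased on $\mathcal P_q$ and have the following property. If $\theta\in\mathcal P_q$ has all poles in $(-1,1)$ and*

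$$\liminf_{N\to\infty}\lambda_{\min}\big(\Phi(m)^{\mathrm T}\Phi(m)\big)/N>0, \tag{21}$$

*then*

$$\sqrt N\;\mathbb E_\theta\big\|\hat\theta_N-\theta-\mathcal I^{-1}J^{\mathrm T}\Sigma^{-1}v\big\|\to0. \tag{22}$$

*In particular, $\mathcal I^{1/2}(\hat\theta_N-\theta)$ converges in distribution to $\mathcal N(0,I)$.*

The proof is given in the Appendix.

### 7.2 Moments and unknown noise level

The next observation is of the type found in [1, 5, 10]. It explains why (22) involves first moments, and why $\Sigma$ must be known exactly.

**Proposition 7.2** *Let $g$ be unbiased for $a_{n-1}$ on a nonempty open subset of $\Theta$. Then $\mathbb E_\theta|g|^r=\infty$ for all $r>1$ and all $\theta$. Moreover, $g$ is not integrable at any $\theta$ if $\Sigma$ is replaced by $\rho\Sigma$ with $\rho>1$. Hence no estimator of $a_{n-1}$ is unbiased on such a set at two different noise levels.*

*Proof* Either finiteness condition would make $g$ integrable under $\mathcal N(\eta,\Lambda)$ for every $\eta$. In the first case this follows from Hölder's inequality, and in the second from boundedness of the density ratio. Then $F$ would be entire, and $F(h(\theta))=a_{n-1}$ would hold for all $\theta\in\mathbb C^{2n}$. Setting $b=0$ gives $F(0)=a_{n-1}$ for every $a$, which is impossible. □

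### 7.3 Noisy input

In the errors-in-variables problem, $u=(u_0,\dots,u_{N-1})$ is an additional unknown parameter. We observe $(u,\mathcal L(h)u)$ in zero-mean Gaussian noise with a known positive-definite $2N\times 2N$ covariance.

**Theorem 7.3** *Let $\theta^0\in\Theta$ and $u_0^0\ne0$. In the errors-in-variables problem, $\theta$ is estimable on some neighborhood of $(\theta^0,u^0)$ if and only if $n=1$ and $N\ge2$.*

*Proof* Let $n=1$. If $N=1$, the law of the data does not depend on $a_0$. If $N\ge2$, then

$$b_0=m_1/u_0,\qquad a_0=u_1/u_0-m_2/m_1.$$

The signs of $u_0$ and $m_1$ are locally constant. Since $1/x=\int_0^\infty e^{-tx}dt$ for $x>0$, Lemma 4.1 provides unbiased estimators.

Now let $n\ge2$, and suppose that $a_{n-1}$ is estimable near $(\theta^0,u^0)$. By moving $\theta^0$ slightly, we may assume that $\beta=b_{n-1}^0\ne0$. Put $h^0=h(\theta^0)$. Since $h_0^0=\beta$, the matrix $\mathcal L(h^0)$ is nonsingular.

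We first show that the nominal mean is interior to the convex hull of nearby means. Suppose that $r_1^{\mathrm T}u+r_2^{\mathrm T}\mathcal L(h)u$ has a local minimum at $(\theta^0,u^0)$. Varying $u$ gives $r_1+\mathcal L(h^0)^{\mathrm T}r_2=0$. Scaling $B$ by $1\pm\varepsilon$ then gives $r_2^{\mathrm T}\mathcal L(h^0)u=0$ for all $u$ near $u^0$. Hence $r_1=r_2=0$.

By Lemma 4.2, the identity $F(u,\mathcal L(h)u)=a_{n-1}$ therefore persists along every complex path from $(\theta^0,u^0)$ on which the mean has constant real part. One such path replaces $B$ by $(1+i\tau)B$, $0\le\tau\le1$, and keeps $u=u^0$. It ends in the convex set

$$\mathcal D=\{\theta\in\mathbb C^{2n}:\operatorname{Im}b_{n-1}=\beta\}.$$

For $\theta\in\mathcal D$, define

$$u(\theta)=u^0+i\,\mathcal L(\operatorname{Im}h)^{-1}\mathcal L(\operatorname{Re}h-h^0)u^0.$$

This function is continuous, equals $u^0$ at the end of the path, and gives a mean with real part $(u^0,\mathcal L(h^0)u^0)$. The identity thus holds at $(\theta,u(\theta))$ for all $\theta\in\mathcal D$.

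Take $A=z^{n-1}(z-x)$ and $B=i\beta z^{n-2}(z-x)$. Then $h$ and $u(\theta)$ do not depend on $x$, whereas $a_{n-1}=-x$. This is a contradiction. □

## 8 Conclusions

For a scalar system at rest, with known input and Gaussian output noise of known covariance, exact unbiasedness near a given system is equivalent to definiteness of a Hankel pencil. Nonreal or repeated poles rule it out. For real simple poles, each sign change of the residues costs exactly one sample, and one further sample makes every continuous function of the poles estimable.

The coefficient estimators necessarily have infinite variance and require the exact noise level. We have not characterized existence on arbitrary nonlocal sets of systems, nor treated multivariable systems or non-Gaussian noise.

## Appendix

*Proof of Theorem 7.1* We use Gaussian splitting followed by conditioning, as in [1]. The corrections are instrumental variable steps [13], and their error decomposition has the form used in [3]. The symbol $\tilde O$ suppresses powers of $\log N$. Constants may depend on $\theta$.

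*Weights.* Let $\mathcal A=\mathcal L(1,a_{n-1},\dots,a_0,0,\dots,0)$. The system recursion and its derivative give

$$y-\Phi(y)\theta=\mathcal Av,\qquad J=\mathcal A^{-1}\Phi(m). \tag{23}$$

Where $\mathcal I$ is nonsingular, define $W(\theta)=\mathcal I^{-1}J^{\mathrm T}\Sigma^{-1}\mathcal A^{-1}$. Then $W(\theta)\Phi(m)=I$.

*Construction.* Put $\kappa=1/(5+\log N)$, $\kappa_0=\dots=\kappa_3=\kappa$, and $\kappa_4=1-4\kappa$. Let $y^i=m+v^i$, $0\le i\le4$, be independent, with $v^i\sim\mathcal N(0,\Sigma/\kappa_i)$. Then $y=\sum_i\kappa_iy^i$ has the law (2), and the conditional law of $(y^0,\dots,y^4)$ given $y$ does not depend on $\theta$.

Define the pilot estimate

$$\check\theta=\big(\Phi(y^1)^{\mathrm T}\Phi(y^2)\big)^{-1}\Phi(y^1)^{\mathrm T}y^2.$$

Let $\check W=W(\check\theta)$ if this is defined and has norm at most $N^{-1/2}\log N$. Otherwise let $\check W=0$.

Let $\theta_2$ be the estimator of Theorem 5.1, computed from the first $2n+\deg q$ entries of $y^0$ with their known covariance. Set

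$$\theta_i=\theta_{i-1}+\check W\big(y^i-\Phi(y^i)\theta_{i-1}\big),\quad i=3,4,\qquad \hat\theta_N=\mathbb E[\theta_4\mid y].$$

*Unbiasedness.* By (23), the errors $e_i=\theta_i-\theta$ satisfy

$$e_i=\big(I-\check W\Phi(y^i)\big)e_{i-1}+\check W\mathcal Av^i. \tag{24}$$

The error $e_2$ has mean zero and is independent of the bounded matrix $\check W$. Given $\check W$, the vectors $e_{i-1}$ and $y^i$ are independent. Hence $e_3$ and $e_4$ are integrable with conditional mean zero, and $\hat\theta_N$ is unbiased on $\mathcal P_q$.

*Accuracy of the weights.* Fix a stable $\theta$ satisfying (21), and write $W=W(\theta)$. On a small ball about $\theta$, the matrices $\mathcal A^{\pm1}$ and $\Phi(m)/\sqrt N$, together with their parameter derivatives, are bounded uniformly in $N$. After shrinking the ball, (21) shows that $\sqrt N\,W(\cdot)$ is bounded and Lipschitz there, uniformly for large $N$.

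The entries of

$$\Phi(y^1)^{\mathrm T}\Phi(y^2)-\Phi(m)^{\mathrm T}\Phi(m)\qquad\text{and}\qquad\Phi(y^1)^{\mathrm T}\mathcal Av^2$$

are finite sums of terms $d^{\mathrm T}v^i$ with $\|d\|=O(\sqrt N)$ and terms $(v^1)^{\mathrm T}Dv^2$ with $\|D\|=O(1)$. Their second moments are therefore $\tilde O(N)$.

By (21), (23) and Chebyshev's inequality, there is an event $\mathcal E$ of probability $1-\tilde O(1/N)$ on which $\check\theta$ lies in the ball, and

$$\mathbb E\big[\|\check\theta-\theta\|^2 1_{\mathcal E}\big]=\tilde O(1/N).$$

Put $\Delta=\sqrt N\|\check W-W\|+N^{-1/2}$. Using the Lipschitz bound on $\mathcal E$ and the truncation off $\mathcal E$, we obtain $\mathbb E\Delta^2=\tilde O(1/N)$.

*Final error.* For $i=3,4$,

$$I-\check W\Phi(y^i)=(W-\check W)\Phi(m)-\check W\big(\Phi(y^i)-\Phi(m)\big).$$

The nonzero columns of $\Phi(y^i)-\Phi(m)$ are shifts of $-v^i$, and $\check W$ has $2n$ rows. Given $\check W$, the expected norm of this matrix is thus $\tilde O(\Delta)$.

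The constant $C_p$ in Lemma 4.1 grows at most polynomially in $1/\kappa$, so $\mathbb E\|e_2\|=\tilde O(1)$. Applying (24) twice gives

$$\mathbb E\big[\|e_3\|\mid\check W\big]=\tilde O(\Delta),\qquad \mathbb E\|e_4-W\mathcal Av^4\|=\tilde O(\mathbb E\Delta^2)=\tilde O(1/N).$$

The vector $v^4-v$ has covariance $(\kappa_4^{-1}-1)\Sigma$, and hence

$$\mathbb E\|W\mathcal A(v^4-v)\|=O\big(\sqrt{\kappa/N}\big)=o(N^{-1/2}).$$

Finally, $W\mathcal Av=\mathcal I^{-1}J^{\mathrm T}\Sigma^{-1}v$ is a function of $y$ for fixed $\theta$, so Jensen's inequality gives (22). This vector has law $\mathcal N(0,\mathcal I^{-1})$, and $\|\mathcal I\|=O(N)$. The limit law follows. □

## References

1. Andrews, I., Armstrong, T.B.: Unbiased instrumental variables estimation under known first-stage sign. Quant. Econ. **8**, 479–503 (2017)
2. Brockett, R.W.: Some geometric questions in the theory of linear systems. IEEE Trans. Autom. Control **21**, 449–455 (1976)
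3. Deshpande, Y., Mackey, L., Syrgkanis, V., Taddy, M.: Accurate inference for adaptive linear models. In: Proc. Int. Conf. Mach. Learn. (2018). arXiv:1712.06695
4. Hirano, K., Porter, J.R.: Impossibility results for nondifferentiable functionals. Econometrica **80**, 1769–1790 (2012)
5. Hirano, K., Porter, J.R.: Location properties of point estimators in linear instrumental variables and related models. Econom. Rev. **34**, 720–733 (2015)
6. Hua, Y., Sarkar, T.K.: Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. IEEE Trans. Acoust. Speech Signal Process. **38**, 814–824 (1990)
7. Langer, H.: Spectral functions of definitizable operators in Krein spaces. In: Functional Analysis. Lecture Notes in Mathematics, vol. 948, pp. 1–46. Springer, Berlin (1982)
8. Levin, M.J.: Estimation of a system pulse transfer function in the presence of noise. IEEE Trans. Autom. Control **9**, 229–235 (1964)
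9. Linnik, Yu.V.: Statistical Problems with Nuisance Parameters. American Mathematical Society, Providence (1968)
10. Liu, R.C., Brown, L.D.: Nonexistence of informative unbiased estimators in singular problems. Ann. Stat. **21**, 1–13 (1993)
11. Palanthandalam-Madapusi, H.J., Van Pelt, T.H., Bernstein, D.S.: Matrix pencils and existence conditions for quadratic programming with a sign-indefinite quadratic equality constraint. J. Glob. Optim. **45**, 533–549 (2009)
12. Regalia, P.A.: An unbiased equation error identifier and reduced-order approximations. IEEE Trans. Signal Process. **42**, 1397–1412 (1994)
13. Söderström, T., Stoica, P.: System Identification. Prentice Hall (1989)
14. Stefanski, L.A.: Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Commun. Stat. Theory Methods **18**, 4335–4358 (1989)
15. Stiemke, E.: Über positive Lösungen homogener linearer Gleichungen. Math. Ann. **76**, 340–342 (1915)
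16. Van Pelt, T.H., Bernstein, D.S.: Quadratically constrained least squares identification. In: Proc. Amer. Control Conf., pp. 3684–3689 (2001)
17. Voinov, V.G., Nikulin, M.S.: Unbiased Estimators and Their Applications, vol. 1: Univariate Case. Kluwer, Dordrecht (1993)
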